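\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\SG}{SG}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Sh}{\widehat{\bm{\Sigma}}}
\newcommand{\St}{\widetilde{\bm{\Sigma}}}

\title{A Parameter-Free Covariance Estimator Matching Sample Covariance\\ with a Vanishing Number of Bits per Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
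\maketitle

\begin{abstract}
Chen and Ng [arXiv:2308.16059] constructed a parameter-free covariance estimator that keeps two bits per entry and attains the operator norm rate of sample covariance up to logarithmic factors. Even apart from the logarithms, quantization enters its error at first order, and its cost per entry does not decrease with the effective rank $r$. We remove both limitations when $r$ is small compared with the dimension $d$ and the sample size $n$. Each coordinate is still encoded by its own sensor, but the sensors use block codes and hear one broadcast of the bits already sent. With $b$ bits per entry on average, our parameter-free estimator is within $O(\tr(\Sh)[(bnd)^{-1/2}+(bn)^{-1}])$ of the sample covariance $\Sh$ in expectation, for every data set. For sub-Gaussian samples, $b\asymp r/d+\sqrt{r/n}$ bits per entry therefore give the unquantized rate with no logarithmic factor. For Gaussian samples, any budget of larger order gives the risk of sample covariance up to a factor $1+o(1)$. We prove a matching minimax lower bound for all interactive protocols. We also show that a vanishing number of bits per entry cannot suffice without feedback, or with bits that each depend on a single entry.
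\end{abstract}

\section{Introduction}
Let $\bm X_1,\dots,\bm X_n$ be independent copies of a zero-mean random vector $\bm X\in\R^d$ with covariance matrix $\Sig=\E(\bm X\bm X^\top)$. Suppose that the $d$ coordinates are recorded by $d$ sensors, and that a center must estimate $\Sig$ from the bits they send. We ask how many bits are needed to do as well as the sample covariance $\Sh=\frac1n\sum_{i=1}^n\bm X_i\bm X_i^\top$. Our statistical guarantees use the following standard assumption, in which $\|X\|_{\psi_2}=\inf\{t>0:\E e^{X^2/t^2}\le2\}$.

\begin{definition}
We call $\bm X$ $K$-sub-Gaussian if $\|\langle\bm X,\bm v\rangle\|_{\psi_2}\le K(\E\langle\bm X,\bm v\rangle^2)^{1/2}$ for every $\bm v\in\R^d$.
\end{definition}

For such vectors, the accuracy of $\Sh$ is governed by the effective rank $r(\Sig)=\tr(\Sig)/\|\Sig\|_{op}$. With probability at least $1-3e^{-u}$,
\begin{equation}\label{eq:sc}
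\|\Sh-\Sig\|_{op}\lesssim_K\|\Sig\|_{op}\Big(\sqrt{\frac{r(\Sig)+u}{n}}+\frac{r(\Sig)+u}{n}\Big);
\end{equation}
see \cite{KL} and \cite[Thm.~2]{CN}. For Gaussian samples, \cite[Thm.~4]{KL} gives the two-sided estimate
\begin{equation}\label{eq:kl}
\E\|\Sh-\Sig\|_{op}\asymp\|\Sig\|_{op}\Big(\sqrt{\frac{r(\Sig)}{n}}+\frac{r(\Sig)}{n}\Big).
\end{equation}

\subsection{Related Works}
Dirksen, Maly and Rauhut \cite{DMR} showed that two dithered signs per entry suffice to estimate a sub-Gaussian covariance matrix. Later work treated data-driven dithers \cite{DM}, heavy tails \cite{CNW} and subspace estimation \cite{DLM}. The bounds of \cite{DMR,DM} involve $d\|\Sig\|_\infty$ where (\ref{eq:sc}) involves $\tr(\Sig)$.

Our starting point is the work of Chen and Ng \cite{CN}, who closed that gap up to logarithms. Their $j$-th sensor computes the scale $\max_i|X_{ij}|$ and applies a four-level quantizer with triangular dither at that scale. Let $\bm\Lambda_{\min}$ be the diagonal matrix of these scales and $\dot{\bm X}_i$ the quantized samples. The estimator is $\St_{\rm CN}=\frac1n\sum_i\dot{\bm X}_i\dot{\bm X}_i^\top-\frac14\bm\Lambda_{\min}^2$. It needs $2nd$ bits in addition to the $d$ scales.

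\begin{theorem}[{\cite[Thm.~5]{CN}}]\label{thm:cn}
If $\bm X$ is zero-mean and $K$-sub-Gaussian and $n\gtrsim K^2\log K\log(nd)$, then with probability at least $1-10(nd)^{-10}-10e^{-10r(\Sig)}$,
\[
\|\St_{\rm CN}-\Sig\|_{op}\lesssim K^2\|\Sig\|_{op}\Big(\sqrt{\frac{r(\Sig)\log^2(nd)}{n}}+\frac{r(\Sig)\log^2(nd)}{n}\Big).
\]
\end{theorem}

A second line of work allows general encoders. Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} determined the communication cost of estimating a single correlation. For $\|\Sig\|_{op}\lesssim1$ and coordinates divided among agents, Rahmani, Yassaee and Aref \cite{RYA} showed that operator norm error $\varepsilon$ costs $d^2/\varepsilon^2$ bits without interaction, up to logarithms. They also showed that interaction helps two agents who hold very different numbers of coordinates. Tan and Han \cite{TH} study sparse covariance estimation in this model. These results do not address dependence on the effective rank.

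\subsection{Two Limitations of the Estimator of \cite{CN}}
Deleting the logarithms from Theorem \ref{thm:cn} would leave two issues untouched.

\paragraph{First-Order Loss.} The difference $\St_{\rm CN}-\Sh$ contains the cross term $\frac1n\sum_i(\dot{\bm X}_i-\bm X_i)\bm X_i^\top$. Given the samples, the errors $\dot{\bm X}_i-\bm X_i$ are independent and centered, with covariance $\frac14\bm\Lambda_{\min}^2$. Hence, for a leading unit eigenvector $\bm v$ of $\Sh$,
\[
\E\Big\|\frac1n\sum_{i=1}^n(\dot{\bm X}_i-\bm X_i)\bm X_i^\top\bm v\Big\|_2^2=\frac{\|\Sh\|_{op}\tr(\bm\Lambda_{\min}^2)}{4n}\ge\frac{\|\Sh\|_{op}\tr(\Sh)}{4n}.
\]
The cross term is thus at least of the order of the leading term in (\ref{eq:kl}), however small the effective rank is.

\paragraph{Bit Cost.} When $\|\Sig\|_{op}=1$, error $\varepsilon$ calls for about $r(\Sig)/\varepsilon^2$ samples, so a fixed number of bits per entry amounts to $r(\Sig)d/\varepsilon^2$ bits. Yet $\Sig$ is within $\varepsilon$ of a matrix of rank at most $r(\Sig)/\varepsilon$, which has at most $r(\Sig)d/\varepsilon$ parameters.

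\subsection{Our Contributions}
We construct a parameter-free, polynomial-time estimator that uses $b$ bits per entry, where $b$ may be far below one, together with one scale per coordinate. Our main result, Theorem \ref{thm:main}, gives
\begin{equation}\label{eq:intro}
\|\St-\Sig\|_{op}\le\|\Sh-\Sig\|_{op}+CK^2\|\Sig\|_{op}\Big(\sqrt{\frac{\theta\,[r(\Sig)+u]}{bn}}+\frac{r(\Sig)+u}{bn}\Big)
\end{equation}
with probability at least $1-2e^{-u}-Ce^{-cbn}$. Here $\theta=\|\Sig\|_\infty/\|\Sig\|_{op}$ if every sensor has the same budget, and $\theta=r(\Sig)/d$ if the budget is pooled. Since $\theta\le1$, this removes every logarithm from Theorem \ref{thm:cn}. The main gain is the factor $\theta$, which has three consequences for the pooled estimator.
\begin{itemize}
\item[(i)] The rate (\ref{eq:sc}) is attained with only about $b_\star:=r(\Sig)/d+\sqrt{r(\Sig)/n}$ bits per entry, for $u\lesssim r(\Sig)$.
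\item[(ii)] If $b/b_\star\to\infty$, the Gaussian risk is at most $1+o(1)$ times that of sample covariance (Corollary \ref{cor}). With one bit per entry, this holds whenever $r(\Sig)=o(\min\{n,d\})$.
\item[(iii)] For $\|\Sig\|_{op}\le1$ and $\tr(\Sig)\le r$, error $\varepsilon$ costs $O_K(r^2/\varepsilon^2+rd/\varepsilon)$ bits instead of $rd/\varepsilon^2$. This is optimal, and Theorem \ref{thm:minimax} determines the Gaussian minimax rate for every sample size and budget.
\end{itemize}

As in \cite{CN}, no encoder sees the raw data of another coordinate. Our scheme does use resources that \cite{CN} does not. It has shared randomness, its bits are computed from linear combinations of a sensor's readings, and the center broadcasts the first-round bits once. Theorem \ref{thm:nec} shows that (i) is impossible if either of the last two is withdrawn.

Several ingredients are known. They are linear reconstruction from signs of Gaussian projections \cite{PV}, random rounding with a variable-length code \cite{QSGD}, and randomized range finding \cite{HMT}. Correlating one party's quantized data with another party's raw data is standard in two-party estimation (see \cite{HLPS}). The new step is to use this device for all pairs of sensors at once, and to keep only one triangle of the resulting matrix in a roughly estimated eigenbasis.

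\paragraph{Notations.} We write $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator norm, Frobenius norm and largest absolute entry of a matrix, and $\preceq$ for the positive semi-definite order. The letters $C,c$ denote positive absolute constants, which $\lesssim,\gtrsim,\asymp$ suppress; $\lesssim_K$ allows dependence on $K$. Logarithms are natural, $[d]=\{1,\dots,d\}$, and $\KL$ is the Kullback--Leibler divergence. For $\bm\Gamma\succeq0$, we write $\bm\xi\in\SG(\bm\Gamma)$ if $\E e^{\langle\bm x,\bm\xi\rangle}\le e^{\bm x^\top\bm\Gamma\bm x/2}$ for all $\bm x$, and we call $\bm\Gamma$ a variance proxy of $\bm\xi$.

\paragraph{Overview.} Section \ref{sec2} analyzes an idealized estimator. Section \ref{sec3} turns it into a finite-bit scheme and states the main theorem and the lower bounds. Section \ref{sec4} proves the main theorem, and Section \ref{sec5} concludes. Appendices A--C contain the remaining proofs.

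\section{An Asymmetric Covariance Estimator}\label{sec2}
In this section the samples are fixed. Let $\bm A=n^{-1/2}[\bm X_1,\dots,\bm X_n]^\top\in\R^{n\times d}$, so that $\Sh=\bm A^\top\bm A$ and sensor $j$ holds the $j$-th column $\bm a_j$ of $\bm A$. Fix an integer $m\ge1$ and publicly known scales $\lambda_j\ge\|\bm a_j\|_2$. Put
\[
\bm\Lambda=\diag(\lambda_1,\dots,\lambda_d),\qquad T=\sum_{j=1}^d\lambda_j^2,\qquad\lambda_*=\max_j\lambda_j,\qquad k=\min\{m,d\}.
\]
Note that $\tr(\Sh)\le T$. We assume $T>0$, as otherwise $\Sh=0$ is known. A quantizer with scale zero returns zero.

\subsection{Two Dithered Quantizers}
The three lemmas of this subsection are proved in Appendix A. The first is our concentration tool; its part (i) is a form of the inequality of \cite{HKZ}.

\begin{lem}\label{lem:sg}
Let $\alpha,\beta>0$ and $t\ge0$.
\begin{itemize}
\item[(i)] If $\bm\xi\in\SG(\bm\Gamma)$ with $\tr(\bm\Gamma)\le\alpha$ and $\|\bm\Gamma\|_{op}\le\beta$, then $\PP(\|\bm\xi\|_2^2>2\alpha+4\beta t)\le e^{-t}$.
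\item[(ii)] Let $\bm N$ be a random matrix with $q$ columns. Suppose that, for each unit vector $\bm w\in\R^q$, the vector $\bm N\bm w$ has a variance proxy with trace at most $\alpha$ and operator norm at most $\beta$. Then $\PP\big(\|\bm N\|_{op}^2>8\alpha+\beta(26q+16t)\big)\le e^{-t}$.
\end{itemize}
\end{lem}

The first quantizer describes a vector $\bm a\in\R^n$ with $\|\bm a\|_2\le\lambda$ by $m$ bits. Take independent shared vectors $\bm g_l\sim\mathcal N(0,\bm I_n)$ and dithers $\gamma_l\sim\mathcal N(0,1)$, $l\in[m]$. The bits and the reconstruction are
\begin{equation}\label{eq:sign}
s_l=\sign\Big(\langle\bm g_l,\bm a\rangle+\gamma_l\sqrt{\lambda^2-\|\bm a\|_2^2}\Big),\qquad\bm y=\frac\lambda m\sqrt{\frac\pi2}\sum_{l=1}^ms_l\bm g_l.
\end{equation}

\begin{lem}\label{lem:sign}
We have $\bm y-\bm a\in\SG(\frac{2\lambda^2}{m}\bm I_n)$.
\end{lem}

The second quantizer applies to $\bm z\in\R^q$ with $q\le m$. For a resolution $\Delta>0$ and an independent dither $\bm\tau$ uniform on $[0,1)^q$, set
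\[
\mathcal Q_\Delta(\bm z)=\begin{cases}\Delta\lfloor\bm z/\Delta+\bm\tau\rfloor,&\|\bm z\|_1\le m\Delta,\\ 0,&\|\bm z\|_1>m\Delta,\end{cases}
\]
where the floor acts entrywise. We call the second case an overflow.

\begin{lem}\label{lem:unif}
Write $\mathcal Q_\Delta(\bm z)=\bm z+\bm e-\bm f$, where $\bm f=\bm z\,\mathbf 1(\|\bm z\|_1>m\Delta)$.
\begin{itemize}
\item[(i)] Given $\Delta$, the vector $\mathcal Q_\Delta(\bm z)$ can be encoded in $4m$ bits, and $\|\mathcal Q_\Delta(\bm z)\|_2\le2m\Delta$.
\item[(ii)] We have $\|\bm e\|_\infty\le\Delta$. Given $\bm z$, the entries of $\bm e$ are independent and have variance proxy $\Delta^2/4$.
\item[(iii)] If $\bm z$ is random and $\PP\big(\|\bm z\|_1^2>\frac12m^2\Delta^2(1+t/m)\big)\le e^{-t}$ for all $t\ge0$, then $\E\|\bm f\|_2^2\le2m^2\Delta^2e^{-m}$.
\end{itemize}
\end{lem}

\subsection{Keeping the Better Triangle}
Let $\bm y_j$ be obtained from $(\bm a_j,\lambda_j)$ by (\ref{eq:sign}), independently for each $j$, and write
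\[
\bm Y=[\bm y_1,\dots,\bm y_d]=\bm A+\bm\Xi.
\]
Once the signs are public, sensor $j$ can compute the $j$-th row of $\bm A^\top\bm Y=\Sh+\bm A^\top\bm\Xi$. The noise in this matrix is not symmetric. For unit vectors $\bm v,\bm v'$, both $\bm v^\top\bm A^\top\bm Y\bm v'$ and $\bm v'^\top\bm A^\top\bm Y\bm v$ estimate $\bm v^\top\Sh\bm v'$. The error of the first scales with $\|\bm A\bm v\|_2$, and that of the second with $\|\bm A\bm v'\|_2$. To select the better one, it is enough to order the directions roughly by their variance.

Call a positive definite matrix $\bm H\in\R^{d\times d}$, with eigenvalues $h_1\ge\dots\ge h_d$, a \emph{pilot} if
\begin{equation}\label{eq:pilot}
\Sh\preceq41^2\bm H\qquad\text{and}\qquad\sum_{l=1}^kh_l\le32T.
\end{equation}
Let $\bm v_1,\dots,\bm v_d$ be corresponding orthonormal eigenvectors, and put
\[
\bm V=[\bm v_1,\dots,\bm v_k],\qquad\bm L_l=\tfrac12\bm v_l\bm v_l^\top+\sum_{i=l+1}^d\bm v_i\bm v_i^\top\quad(l\in[k]).
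\]
For $\bm M=[\bm M_1,\dots,\bm M_k]\in\R^{d\times k}$, define the linear maps
\begin{equation}\label{eq:LS}
\mathcal L(\bm M)=[\bm L_1\bm M_1,\dots,\bm L_k\bm M_k],\qquad\mathcal S(\bm M)=\mathcal L(\bm M)\bm V^\top+\bm V\mathcal L(\bm M)^\top.
\end{equation}
In the basis $(\bm v_i)$, the map $\mathcal S$ keeps the lower triangle and reflects it. Since $\|\bm L_l\|_{op}\le1$,
\begin{equation}\label{eq:Sbound}
\|\mathcal S(\bm M)\|_{op}\le2\|\mathcal L(\bm M)\|_{op}\le2\|\bm M\|_F.
\end{equation}

\begin{theorem}\label{thm:ideal}
Let $\bm H$ be a fixed pilot and $u\ge1$. With probability at least $1-2e^{-u}-e^{-m}$,
\[
\|\mathcal S(\bm A^\top\bm Y\bm V)-\Sh\|_{op}\lesssim\sqrt{\frac{\lambda_*^2\,(T+u\|\Sh\|_{op})}{m}}+\frac Tm.
\]
\end{theorem}

\begin{proof}
For $J\subset[d]$ let $\bm P_J=\sum_{i\in J}\bm v_i\bm v_i^\top$ and $\Sh_J=\bm P_J\Sh\bm P_J$. By (\ref{eq:pilot}),
\begin{equation}\label{eq:block}
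\|\Sh_J\|_{op}\le41^2\max_{i\in J}h_i.
\end{equation}
Let $J_\infty=[d]\setminus[k]$. If this set is non-empty, then $k=m$ and $h_{k+1}\le32T/m$. Thus $\|\Sh_{J_\infty}\|_{op}\lesssim T/m$ in all cases. In the basis $(\bm v_i)$, the matrix $\mathcal S(\Sh\bm V)$ agrees with $\Sh$ at the positions $(i,l)$ with $\min\{i,l\}\le k$, and it vanishes elsewhere. Therefore
\[
\mathcal S(\bm A^\top\bm Y\bm V)-\Sh=-\Sh_{J_\infty}+\mathcal S(\bm A^\top\bm\Xi\bm V),
\]
and it remains to bound the operator norm of $\bm N:=\mathcal L(\bm A^\top\bm\Xi\bm V)$.

Put $\sigma^2=2\lambda_*^2/m$. By Lemma \ref{lem:sign} and the independence of the columns, $\E e^{\tr(\bm R^\top\bm\Xi)}\le e^{\sigma^2\|\bm R\|_F^2/2}$ for every $\bm R\in\R^{n\times d}$. For a unit vector $\bm w\in\R^k$ and $\bm x\in\R^d$, we have
\[
\langle\bm x,\bm P_J\bm N\bm w\rangle=\tr(\bm R^\top\bm\Xi)\qquad\text{with}\qquad\bm R=\sum_{l=1}^kw_l\,(\bm A\bm L_l\bm P_J\bm x)\,\bm v_l^\top.
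\]
The $\bm v_l$ are orthonormal and $\bm L_l$ commutes with $\bm P_J$, so $\|\bm R\|_F^2=\sum_lw_l^2\,\bm x^\top\bm L_l\Sh_J\bm L_l\bm x$. Hence $\bm P_J\bm N\bm w$ has variance proxy $\sigma^2\sum_lw_l^2\bm L_l\Sh_J\bm L_l$. Its trace is at most $\sigma^2\tr(\Sh_J)$, and its norm is at most $\sigma^2\|\Sh_J\|_{op}$. Moreover, the $l$-th column of $\bm P_J\bm N$ is zero for $l>\max J$. For any $t\ge\min\{k,\max J\}$, Lemma \ref{lem:sg}(ii) now gives, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:oneblock}
\|\bm P_J\bm N\|_{op}^2\le\sigma^2\big(8\tr(\Sh_J)+42\,t\,\|\Sh_J\|_{op}\big).
\end{equation}

Let $p=\lceil u\rceil$ and partition $[k]$ into
\[
J_0=\{i\in[k]:i\le p\},\qquad J_s=\{i\in[k]:2^{s-1}p<i\le2^sp\}\quad(s\ge1).
\]
Apply (\ref{eq:oneblock}) to $J_s$ with $t=2^sp$ and to $J_\infty$ with $t=m$, omitting empty sets. The total failure probability is at most $\sum_{s\ge0}e^{-2^sp}+e^{-m}\le2e^{-u}+e^{-m}$. If $s\ge1$ and $J_s$ is non-empty, then $|J_{s-1}|\ge2^{s-2}p$. So (\ref{eq:block}) and the ordering of the $h_i$ yield
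\[
2^sp\,\|\Sh_{J_s}\|_{op}\le4\cdot41^2\sum_{i\in J_{s-1}}h_i.
\]
The projections $\bm P_{J_0},\bm P_{J_1},\dots,\bm P_{J_\infty}$ are mutually orthogonal and sum to $\bm I_d$. Consequently,
\[
\|\bm N\|_{op}^2\le\sum_J\|\bm P_J\bm N\|_{op}^2\lesssim\sigma^2\Big(\tr(\Sh)+p\|\Sh\|_{op}+\sum_{i=1}^kh_i+m\|\Sh_{J_\infty}\|_{op}\Big)\lesssim\sigma^2\big(T+u\|\Sh\|_{op}\big).
\]
Together with (\ref{eq:Sbound}), this proves the theorem.
\end{proof}

\section{A Parameter-Free Estimator with Optimal Bit Cost}\label{sec3}
To use Theorem \ref{thm:ideal}, we must find a pilot and deliver $\bm A^\top\bm Y\bm V$ to the center. Each task turns out to need only $4m$ bits per sensor.

Unless stated otherwise, we use the \emph{default scales}: $\lambda_j$ is $\|\bm a_j\|_2$ rounded up to an integer power of two, with $\lambda_j=0$ if $\bm a_j=0$. Each sensor announces its scale. As in \cite{CN}, these $d$ scalars are kept outside the bit count; Theorem \ref{thm:minimax} dispenses with this convention. Let $\bm G\in\R^{m\times n}$ be a shared matrix with i.i.d.\ $\mathcal N(0,1/m)$ entries. All dithers and shared variables are independent of each other and of the samples.

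\paragraph{Round 1.} Sensor $j$ sends the $m$ signs that define $\bm y_j$, and the vector
\[
\bm W_j=\mathcal Q_{\Delta_j}(\bm G\bm a_j),\qquad\Delta_j=\frac{3\lambda_j}{\sqrt m}.
\]
The center broadcasts what it has received. Every party forms $\bm Y$, $\bm W=[\bm W_1,\dots,\bm W_d]$ and
\[
\bm H=\bm W^\top\bm W+\bm D,\qquad\text{where }\bm D=\bm\Lambda^2+\frac Tm\bm I_d.
\]
The eigenvectors of $\bm H$, selected by a fixed rule, define $\bm V$ and $\mathcal S$ as in (\ref{eq:LS}).

\paragraph{Round 2.} Sensor $j$ computes $\bm z_j=\bm V^\top\bm Y^\top\bm a_j\in\R^k$ and sends
\[
\dot{\bm z}_j=\mathcal Q_{\Delta_j'}(\bm z_j),\qquad\Delta'_j=\frac{352\,\lambda_j\sqrt T}{m}.
\]
Our estimator is
\begin{equation}\label{eq:est}
\St=\mathcal S(\dot{\bm Z}),\qquad\text{with }\dot{\bm Z}=[\dot{\bm z}_1,\dots,\dot{\bm z}_d]^\top.
\end{equation}
By Lemma \ref{lem:unif}(i), each sensor sends at most $9m$ bits. The budget $m$ is the only input.

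\paragraph{Pooling the Budget.} If only the total number of bits is constrained, sensors with large scales should send more. Let $\nu_j=\max\{1,\lceil d\lambda_j^2/T\rceil\}$. Sensor $j$ plays the role of $\nu_j$ virtual sensors, each with column $\bm a_j/\sqrt{\nu_j}$ and scale $\lambda_j/\sqrt{\nu_j}$. There are $d'=\sum_j\nu_j\le2d$ virtual sensors. Their data matrix is $\bm A\bm O$, where the rows of $\bm O\in\R^{d\times d'}$ have disjoint supports and the $j$-th row has $\nu_j$ non-zero entries, all equal to $\nu_j^{-1/2}$. Let $\St'$ be the estimator (\ref{eq:est}) for the virtual sensors, and define
\[
\St_{\rm p}=\bm O\St'\bm O^\top.
\]
This takes at most $18md$ bits in total.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] Fix arbitrary $\bm X_1,\dots,\bm X_n\in\R^d$, scales $\lambda_j\ge\|\bm a_j\|_2$, an integer $m\ge1$ and $u\ge1$. With probability at least $1-2e^{-u}-Ce^{-m/32}$,
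\begin{equation}\label{eq:path}
\|\St-\Sh\|_{op}\le C\Big(\sqrt{\frac{\lambda_*^2\,(T+u\|\Sh\|_{op})}{m}}+\frac Tm\Big).
\end{equation}
Also $\E\|\St-\Sh\|_{op}\le C(\sqrt{\lambda_*^2T/m}+T/m)$. Both statements hold for $\St_{\rm p}$ with $T/d$ in place of $\lambda_*^2$.
\item[(b)] Let $\bm X_1,\dots,\bm X_n$ be i.i.d., zero-mean and $K$-sub-Gaussian with covariance $\Sig\ne0$. Given $b\in[18/n,2]$, use the default scales and $m=\lfloor bn/18\rfloor$, so that at most $bnd$ bits are sent. For $1\le u\le n$, with probability at least $1-2e^{-u}-Ce^{-cbn}$,
\begin{equation}\label{eq:main}
\|\St-\Sh\|_{op}\le CK^2\|\Sig\|_{op}\Big(\sqrt{\frac{\theta\,[r(\Sig)+u]}{bn}}+\frac{r(\Sig)+u}{bn}\Big),\qquad\theta=\frac{\|\Sig\|_\infty}{\|\Sig\|_{op}},
\end{equation}
and hence (\ref{eq:intro}) holds. The same is true of $\St_{\rm p}$ with $\theta=r(\Sig)/d$.
\end{itemize}
\end{theorem}

\begin{proof}[A Proof Sketch for Theorem \ref{thm:main}]
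A Gaussian sketch with $m$ rows preserves the leading $\lfloor m/16\rfloor$ singular directions of $\bm A$ up to a constant factor, which makes $\bm H$ a pilot. Theorem \ref{thm:ideal} then controls the error before the last quantization. The inequalities (\ref{eq:pilot}) also imply $\|\bm z_j\|_1\lesssim\lambda_j\sqrt T$ with high probability. This permits a resolution of order $1/m$, rather than $1/\sqrt m$, in Round 2. Overflows are handled in Frobenius norm, which avoids a union bound over the sensors. Section \ref{sec4} gives the full argument.
\end{proof}

\begin{coro}\label{cor}
Choose $b$, $m$ and the scales as in Theorem \ref{thm:main}(b). If $\E(\bm X_i\bm X_i^\top)=\Sig$ for all $i$, with no other assumption on the samples, then
\[
\E\|\St_{\rm p}-\Sh\|_{op}\le C\tr(\Sig)\Big(\frac1{\sqrt{bnd}}+\frac1{bn}\Big).
\]
If the samples are i.i.d.\ $\mathcal N(0,\Sig)$, then
\[
\E\|\St_{\rm p}-\Sig\|_{op}\le\Big(1+C\sqrt{\frac{r(\Sig)}{bd}}+\frac Cb\sqrt{\frac{r(\Sig)}{n}}\Big)\,\E\|\Sh-\Sig\|_{op}.
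\]
\end{coro}
\begin{proof}
The first claim follows from Theorem \ref{thm:main}(a) and $\E T\le4\tr(\Sig)$. The second follows from the first, the triangle inequality and the lower bound in (\ref{eq:kl}).
\end{proof}

\begin{rem}[Comparison with Theorem \ref{thm:cn}]
Let $n\ge C\log(nd)$, and take $b=1$ and $u=10\min\{r(\Sig),\log(nd)\}$. Then (\ref{eq:sc}) and (\ref{eq:main}) give
\[
\|\St-\Sig\|_{op}\lesssim_K\|\Sig\|_{op}\Big(\sqrt{\frac{r(\Sig)}n}+\frac{r(\Sig)}n\Big)
\]
with at least the probability stated in Theorem \ref{thm:cn}. To see the effect of $\theta$, consider $\Sig=0.8\bm I_d+0.2\,\mathbf 1\mathbf 1^\top$, one of the test matrices of \cite{CN}. Here $r(\Sig)\le5$ and $\theta\le5/d$. If $d\ge\sqrt n$, each sensor needs to send only $O(\sqrt n)$ bits, instead of $2n$, for the unquantized rate.
\end{rem}

\subsection{Optimality}
We now count every transmitted bit and allow unlimited interaction.

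\begin{definition}\label{def:prot}
A $B$-bit protocol writes $B$ bits, one at a time, on a public board. All parties share a random variable that is independent of the samples. This variable and the earlier bits determine which sensor writes next. The new bit is a function of them and of that sensor's column. The estimate is a function of the board and the shared variable.
\end{definition}

Shorter transcripts are padded with zeros, and private dithers can be included in the shared variable. For i.i.d.\ $\mathcal N(0,\Sig)$ samples, define
\[
\mathscr R(n,d,r,B)=\inf_{B\text{-bit protocols}}\ \sup_{\|\Sig\|_{op}\le1,\ \tr(\Sig)\le r}\E\|\check{\Sig}-\Sig\|_{op},
\]
where $\check{\Sig}$ is the output of the protocol.

\begin{theorem}\label{thm:minimax}
For all integers $n,B\ge1$ and $d\ge2$, and all $r\in[1,d]$,
\[
\mathscr R(n,d,r,B)\asymp\min\Big\{1,\ \sqrt{\frac rn}+\frac r{\sqrt B}+\frac{rd}B\Big\}.
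\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

Suppose that $r/n\to0$ and $B=bnd$. By Theorem \ref{thm:minimax}, the rate $\sqrt{r/n}$ is attainable if and only if $b\gtrsim r/d+\sqrt{r/n}$. The next result shows that, under either of two restrictions, $b$ must instead stay bounded away from zero.

A protocol is \emph{feedback-free} if each sensor $j$ sends a fixed number $B_j$ of bits that depend only on its column and the shared variable. The scheme of \cite{CN}, with scales stored in finite precision, is of this type. A protocol is \emph{entrywise} if, at each step, the earlier bits and the shared variable select one entry $X_{ij}$, and the new bit depends on the samples only through that entry and the earlier bits. Entrywise protocols may use any amount of feedback.

\begin{theorem}\label{thm:nec}
In the setting of Theorem \ref{thm:minimax}, let $b=B/(nd)\le1$. The minimax risks over feedback-free protocols and over entrywise protocols are at least
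\[
c\min\Big\{1,\sqrt{\frac r{bn}}\Big\}\qquad\text{and}\qquad c\min\Big\{1,\sqrt{\frac r{bn\log(e/b)}}\Big\},
\]
respectively.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\section{The Proof of Main Theorem}\label{sec4}
We need one more fact, on Gaussian sketches.

\begin{lem}\label{lem:sketch}
With probability at least $1-2e^{-m/32}$, every $\bm x\in\R^d$ satisfies
\[
\|\bm A\bm x\|_2\le2\|\bm G\bm A\bm x\|_2+16\sqrt{T/m}\,\|\bm x\|_2.
\]
\end{lem}
\begin{proof}
Let $p=\lfloor m/16\rfloor$. Write $\bm A=\bm A_1+\bm A_2$, where $\bm A_1$ consists of the leading $p$ terms of a singular value decomposition (all terms, if there are fewer). Then $\|\bm A_2\|_F^2\le T$ and $\|\bm A_2\|_{op}^2\le T/(p+1)\le16T/m$.

An $m\times q$ standard Gaussian matrix with $q\le m$ has least singular value at least $\sqrt m-\sqrt q-t$, with probability at least $1-e^{-t^2/2}$ \cite[Thm.~II.13]{DS}. Apply this on the range of $\bm A_1$ with $t=\sqrt m/4$. With probability at least $1-e^{-m/32}$, we get $\|\bm A_1\bm x\|_2\le2\|\bm G\bm A_1\bm x\|_2$ for all $\bm x$.

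Gordon's bound \cite[Prop.~10.1]{HMT} gives $\E\|\bm G\bm A_2\|_{op}\le\|\bm A_2\|_{op}+\|\bm A_2\|_F/\sqrt m\le5\sqrt{T/m}$. This norm is a Lipschitz function of $\sqrt m\,\bm G$ with constant $\|\bm A_2\|_{op}/\sqrt m$. By Gaussian concentration, it is at most $6\sqrt{T/m}$ with probability at least $1-e^{-m/32}$. On both events,
\[
\|\bm A\bm x\|_2\le2\|\bm G\bm A\bm x\|_2+2\|\bm G\bm A_2\bm x\|_2+\|\bm A_2\bm x\|_2\le2\|\bm G\bm A\bm x\|_2+16\sqrt{T/m}\,\|\bm x\|_2.\qedhere
\]
\end{proof}

\begin{proof}[The proof of Theorem \ref{thm:main}]
The samples are fixed until Step 6. Applying the decomposition of Lemma \ref{lem:unif} to each message, write
\[
\bm W=\bm G\bm A+\bm E-\bm F,\qquad\dot{\bm Z}=\bm A^\top\bm Y\bm V+\bm E'-\bm F'.
\]
Here $\bm E,\bm E'$ collect the rounding errors and $\bm F,\bm F'$ the overflows. Then
\begin{equation}\label{eq:decomp}
\St-\Sh=\big[\mathcal S(\bm A^\top\bm Y\bm V)-\Sh\big]+\mathcal S(\bm E')-\mathcal S(\bm F')=:I_1+I_2-I_3.
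\end{equation}

\subsubsection*{Step 1: Showing that $\bm H$ Is a Pilot}
{\it 1.1) Overflows.} We have $\bm G\bm a_j\in\SG(\frac{\lambda_j^2}m\bm I_m)$. By Lemma \ref{lem:sg}(i), with probability at least $1-e^{-t}$,
\[
\|\bm G\bm a_j\|_1^2\le m\|\bm G\bm a_j\|_2^2\le m\lambda_j^2(2+4t/m)\le\tfrac12m^2\Delta_j^2(1+t/m).
\]
Lemma \ref{lem:unif}(iii) gives $\E\|\bm F\|_F^2\le18mTe^{-m}$. By Markov's inequality, $\|\bm F\|_F^2\le T/m$ with probability at least $1-18m^2e^{-m}$.

\smallskip\noindent
{\it 1.2) Rounding errors.} Condition on $\bm G$. For a unit vector $\bm w\in\R^m$, Lemma \ref{lem:unif}(ii) shows that $\bm D^{-1/2}\bm E^\top\bm w\in\SG(\frac9{4m}\bm\Lambda^2\bm D^{-1})$. The definition of $\bm D$ gives
\begin{equation}\label{eq:D}
\tr(\bm\Lambda^2\bm D^{-1})\le m,\qquad\|\bm\Lambda^2\bm D^{-1}\|_{op}\le1.
\end{equation}
By Lemma \ref{lem:sg}(ii) with $q=t=m$, we have $\|\bm E\bm D^{-1/2}\|_{op}^2\le\frac94(8+26+16)\le11^2$ with probability at least $1-e^{-m}$.

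\smallskip\noindent
{\it 1.3) The two inequalities in (\ref{eq:pilot}).} On these events and that of Lemma \ref{lem:sketch}, every $\bm x$ satisfies
\begin{align*}
\|\bm A\bm x\|_2&\le2\|\bm W\bm x\|_2+2\|\bm E\bm x\|_2+2\|\bm F\bm x\|_2+16\sqrt{T/m}\,\|\bm x\|_2\\
&\le2\|\bm W\bm x\|_2+40\|\bm D^{1/2}\bm x\|_2\le41\,(\bm x^\top\bm H\bm x)^{1/2},
\end{align*}
where the last step is Cauchy--Schwarz. This is the first inequality.

For the second, view $\bm G\bm A$ as a Gaussian vector. Its covariance has trace at most $T$ and norm at most $T/m$. By Lemma \ref{lem:sg}(i), $\|\bm G\bm A\|_F^2\le6T$ with probability at least $1-e^{-m}$. We always have $\|\bm E\|_F^2\le m\sum_j\Delta_j^2=9T$ and $\|\bm G\bm A-\bm F\|_F\le\|\bm G\bm A\|_F$. Hence $\|\bm W\|_F^2\le(\sqrt6+3)^2T\le30T$, and
\[
\sum_{l=1}^kh_l\le\tr(\bm W^\top\bm W+\bm\Lambda^2)+\frac{kT}m\le32T.
\]
So $\bm H$ is a pilot with probability at least $1-Ce^{-m/32}$. In Steps 2--4 we condition on a value of $\bm W$ for which it is. Since $\bm Y$ is independent of $\bm W$, its law is unchanged.

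\subsubsection*{Step 2: Bounding $\|I_1\|_{op}$}
By Theorem \ref{thm:ideal}, with probability at least $1-2e^{-u}-e^{-m}$,
\begin{equation}\label{eq:I1}
\|I_1\|_{op}\lesssim\sqrt{\frac{\lambda_*^2(T+u\|\Sh\|_{op})}m}+\frac Tm.
\end{equation}

\subsubsection*{Step 3: Bounding $\|I_2\|_{op}$}
Condition also on $\bm Y$. By Lemma \ref{lem:unif}(ii), the $k$ columns of $\bm E'$ are independent, each with variance proxy $\bm\Gamma=176^2\,Tm^{-2}\bm\Lambda^2$. For a unit vector $\bm w\in\R^k$, it follows that
\[
\mathcal L(\bm E')\bm w\in\SG\Big(\sum_{l=1}^kw_l^2\bm L_l\bm\Gamma\bm L_l\Big).
\]
This proxy has trace at most $CT^2/m^2$ and norm at most $C\lambda_*^2T/m^2$. Use (\ref{eq:Sbound}) and Lemma \ref{lem:sg}(ii) with $q=k\le m$ and $t=m$. With probability at least $1-e^{-m}$,
\begin{equation}\label{eq:I2}
\|I_2\|_{op}\lesssim\frac Tm+\sqrt{\frac{\lambda_*^2T}m}.
\end{equation}

\subsubsection*{Step 4: Bounding $\|I_3\|_{op}$}
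Here we use the randomness of $\bm Y$. Fix $j$. By Cauchy--Schwarz and (\ref{eq:pilot}),
\[
\|\bm z_j\|_1^2\le\Big(\sum_{l=1}^kh_l\Big)\Big(\sum_{l=1}^k\frac{\langle\bm v_l,\bm Y^\top\bm a_j\rangle^2}{h_l}\Big)\le32T\,\|\bm H^{-1/2}\bm Y^\top\bm a_j\|_2^2.
\]
Since $\|\bm A\bm H^{-1/2}\|_{op}\le41$ and $\bm H^{-1}\preceq\bm D^{-1}$,
\[
\|\bm H^{-1/2}\bm Y^\top\bm a_j\|_2\le41\lambda_j+\|\bm D^{-1/2}\bm\Xi^\top\bm a_j\|_2.
\]
Lemma \ref{lem:sign} gives $\bm D^{-1/2}\bm\Xi^\top\bm a_j\in\SG(\frac{2\lambda_j^2}m\bm\Lambda^2\bm D^{-1})$. By (\ref{eq:D}) and Lemma \ref{lem:sg}(i), the squared norm of this vector is at most $\lambda_j^2(4+8t/m)\le9\lambda_j^2(1+t/m)$ with probability at least $1-e^{-t}$. On that event,
\[
\|\bm z_j\|_1^2\le32\cdot44^2\,\lambda_j^2T\,(1+t/m)=\tfrac12m^2(\Delta'_j)^2(1+t/m).
\]
Lemma \ref{lem:unif}(iii) therefore applies, and summing over $j$ gives $\E\|\bm F'\|_F^2\le CT^2e^{-m}$. By Markov's inequality and (\ref{eq:Sbound}), with probability at least $1-Cm^2e^{-m}$,
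\begin{equation}\label{eq:I3}
\|I_3\|_{op}\le2\|\bm F'\|_F\le\frac{2T}m.
\end{equation}

\subsubsection*{Step 5: Combining the Bounds}
Inserting (\ref{eq:I1})--(\ref{eq:I3}) into (\ref{eq:decomp}) proves (\ref{eq:path}). For the expectation, Lemma \ref{lem:unif}(i) and (\ref{eq:Sbound}) give the deterministic bound
\[
\|\St-\Sh\|_{op}\le4m\Big(\sum_j(\Delta'_j)^2\Big)^{1/2}+T\le CT.
\]
Put $\varepsilon=\sqrt{\lambda_*^2T/m}+T/m$. Since $\|\Sh\|_{op}\le T$, (\ref{eq:path}) implies
\[
\PP\big(\|\St-\Sh\|_{op}>C\varepsilon\sqrt u\big)\le2e^{-u}+Ce^{-m/32}\qquad(u\ge1).
\]
Integrating the tail over $[0,CT]$ bounds the expectation by $C\varepsilon+CTe^{-m/32}\lesssim\varepsilon$.

For the pooled estimator, note that $\bm O\bm O^\top=\bm I_d$. The virtual sensors have Gram matrix $\Sh'=\bm O^\top\Sh\bm O$, whose norm is $\|\Sh\|_{op}$. Their squared scales sum to $T$ and are each at most $T/d$. As $\St_{\rm p}-\Sh=\bm O(\St'-\Sh')\bm O^\top$, the bounds for $\St'$ give the claim. This proves (a).

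\subsubsection*{Step 6: Sub-Gaussian Samples}
A zero-mean $K$-sub-Gaussian vector belongs to $\SG(CK^2\Sig)$ \cite[Prop.~2.5.2]{V}. We apply Lemma \ref{lem:sg} three times, each time with failure probability at most $e^{-n}$.

First, $\bm A$, viewed as a vector, has variance proxy $CK^2n^{-1}\bm I_n\otimes\Sig$. Part (i) with $t=n$ gives $\tr(\Sh)\lesssim K^2\tr(\Sig)$.

Second, $\bm A^\top\bm w\in\SG(CK^2\Sig/n)$ for each unit vector $\bm w\in\R^n$. Part (ii) with $q=t=n$ gives $\|\Sh\|_{op}\lesssim K^2(\|\Sig\|_{op}+\tr(\Sig)/n)$.

Third, $\bm a_j\in\SG(CK^2\Sigma_{jj}\bm I_n/n)$. For each $j$ with $\Sigma_{jj}>0$, use part (i) with $t_j=n+\log(\tr(\Sig)/\Sigma_{jj})$; the other columns vanish almost surely. We have $\sum_je^{-t_j}=e^{-n}$ and $\Sigma_{jj}\log(\tr(\Sig)/\Sigma_{jj})\le\tr(\Sig)$. Hence $\max_j\|\bm a_j\|_2^2\lesssim K^2(\|\Sig\|_\infty+\tr(\Sig)/n)$.

The default scales satisfy $\lambda_j\le2\|\bm a_j\|_2$. For $u\le n$, the three bounds yield
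\[
T+u\|\Sh\|_{op}\lesssim K^2\|\Sig\|_{op}[r(\Sig)+u],\qquad\lambda_*^2\lesssim K^2\Big(\|\Sig\|_\infty+\frac{\tr(\Sig)}n\Big),\qquad\frac Td\lesssim\frac{K^2\tr(\Sig)}d.
\]
Now apply (a) conditionally on the samples. Since $bn/36\le m\le n$, we have
\[
\sqrt{\frac{r(\Sig)}n\cdot\frac{r(\Sig)+u}m}\le\frac{r(\Sig)+u}m\lesssim\frac{r(\Sig)+u}{bn},
\]
and (b) follows for both estimators.
\end{proof}

\section{Concluding Remarks}\label{sec5}
With one broadcast, the leading quantization error in covariance estimation is governed by the largest variance of a coordinate rather than by the largest eigenvalue. If the budget is pooled, it is governed by the average variance. When the effective rank is small, quantization then becomes a lower-order effect, and the number of bits per entry can tend to zero at the optimal speed. We end with three comments.

\paragraph{Other Data Models:} Theorem \ref{thm:main}(a) makes no assumption on the data. Any operator norm guarantee for $\Sh$, for instance under dependence or finitely many moments, passes to $\St_{\rm p}$ with the additive term in Corollary \ref{cor}.

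\paragraph{Implementation:} Like $\St_{\rm CN}$, our estimator is offline. Each transmitted bit is counted once, and we do not charge separately for delivering the broadcast to each sensor. The numerical constants were chosen to keep the proof short, and we make no claim about performance at small sample sizes.

\paragraph{Open Questions:} Corollary \ref{cor} does not identify the best leading constant when $b\asymp b_\star$. Also, the term $rd/B$ is a worst case over covariance matrices with bounded trace. It would be interesting to find the optimal cost for a prescribed, rapidly decaying diagonal.

\subsection*{Appendix A: The Proofs of Lemmas \ref{lem:sg}--\ref{lem:unif}}
\begin{proof}[The proof of Lemma \ref{lem:sg}]
Let $s=1/(2\beta)$ and let $\bm g$ be an independent standard Gaussian vector. Then
\[
\E e^{s\|\bm\xi\|_2^2/2}=\E e^{\sqrt s\langle\bm g,\bm\xi\rangle}\le\E e^{s\bm g^\top\bm\Gamma\bm g/2}=\det(\bm I-s\bm\Gamma)^{-1/2}\le e^{s\alpha},
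\]
because $-\frac12\log(1-x)\le x$ on $[0,\frac12]$. Markov's inequality gives (i).

For (ii), take a $\frac12$-net of the unit sphere of $\R^q$ with at most $5^q$ points. Then $\|\bm N\|_{op}$ is at most twice the maximum of $\|\bm N\bm w\|_2$ over the net. Apply (i) at each point with $t+q\log5$ in place of $t$, and use $16\log5\le26$.
\end{proof}

\begin{proof}[The proof of Lemma \ref{lem:sign}]
The vector $\bar{\bm a}=\lambda^{-1}\big(\bm a,\sqrt{\lambda^2-\|\bm a\|_2^2}\big)\in\R^{n+1}$ has unit norm. Write $\bar{\bm g}_l=(\bm g_l,\gamma_l)=\zeta\bar{\bm a}+\bm g^\perp$, where $\zeta\sim\mathcal N(0,1)$ and $\bm g^\perp$ is an independent standard Gaussian vector in the orthogonal complement of $\bar{\bm a}$. Since $s_l=\sign(\zeta)$, the vector $s_l\bar{\bm g}_l$ has the law of $|\zeta|\bar{\bm a}+\bm g^\perp$. The absolute value is $1$-Lipschitz, so $|\zeta|-\sqrt{2/\pi}$ has variance proxy $1$ by Gaussian concentration. Hence $s_l\bar{\bm g}_l-\sqrt{2/\pi}\,\bar{\bm a}\in\SG(\bm I_{n+1})$. Drop the last coordinate, sum over $l$ and rescale. This gives $\bm y-\bm a\in\SG(\frac{\pi\lambda^2}{2m}\bm I_n)$.
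\end{proof}

\begin{proof}[The proof of Lemma \ref{lem:unif}]
The integer vector $\mathcal Q_\Delta(\bm z)/\Delta$ has $\ell_1$ norm at most $m+q\le2m$. Encode each entry by a sign bit, its magnitude in unary, and a stop bit. This takes at most $2q+2m\le4m$ bits, and (i) follows.

On overflow, $\bm e=0$. Otherwise, given $\bm z$, the entries of $\bm e$ are independent and centered, and each ranges over an interval of length $\Delta$. Hoeffding's lemma gives (ii).

For (iii), put $\zeta=\|\bm z\|_1^2/(m\Delta)^2$. The assumption gives $\PP(\zeta>x)\le e^{-m(2x-1)}$ for $x\ge1$. Thus
\[
\frac{\E\|\bm f\|_2^2}{(m\Delta)^2}\le\E[\zeta\,\mathbf 1(\zeta>1)]=\PP(\zeta>1)+\int_1^\infty\PP(\zeta>x)\,dx\le2e^{-m}.\qedhere
\]
\end{proof}

\subsection*{Appendix B: The Proof of Theorem \ref{thm:minimax}}
The lower bound combines Fano's method with the strong data processing inequality of \cite{HLPS}. Arguments of this kind were applied to covariance matrices, without a trace constraint, in \cite{RYA}.

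\begin{lem}[{\cite[Eq.~(10) and Thms.~4--5]{HLPS}, arXiv numbering}]\label{lem:sdpi}
Two parties hold the first and second components, respectively, of finitely many i.i.d.\ jointly Gaussian pairs with standard marginals and correlation $\rho$. They run a fixed interactive protocol whose transcript has $B$ bits. Let $P_\rho$ be the joint law of the transcript and the input of one party. Then $\KL(P_\rho\|P_0)\le\rho^2B\log2$.
\end{lem}

By conditioning, the bound remains valid if the protocol uses independent auxiliary randomness and this randomness is included in $P_\rho$.

\begin{lem}\label{lem:fano}
Let $\Sig_1,\dots,\Sig_N$, with $N\ge2$, be at pairwise operator norm distance at least $\varepsilon$. Let $P_i$ be the law of an observation under $\Sig_i$. Suppose that some law $P_0$ satisfies $\KL(P_i\|P_0)\le\frac1{10}\log N$ for all $i$. Then every estimator based on the observation has risk at least $\varepsilon/8$ at some $\Sig_i$.
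\end{lem}
\begin{proof}
By the nearest-point reduction, it suffices to show that every test has average error probability at least $\frac14$. For $N\ge3$, Fano's inequality bounds this probability below by $1-\frac1{10}-\frac{\log2}{\log3}>\frac14$. For $N=2$, Pinsker's inequality bounds the total variation distance between $P_1$ and $P_2$ by $2\sqrt{(\log2)/20}<\frac12$, which gives the same conclusion.
\end{proof}

\begin{proof}[The proof of Theorem \ref{thm:minimax}]
\emph{Upper bound.} The zero estimator has risk at most $1$, so we may assume $r\le n$ and $B\ge30d$. Let $m=\lfloor B/(30d)\rfloor$. Each sensor first writes $\nu_j=\max\{1,\lceil d\|\bm a_j\|_2^2/r\rceil\}$ in unary, using $\nu_j$ bits. If this is not finished after $3d$ bits, the protocol stops and returns zero. That requires $\tr(\Sh)>2r$. The variable $\tr(\Sh)$ has mean at most $r$ and variance $2\tr(\Sig^2)/n\le2r/n$, so the probability of stopping is at most $2/(rn)$.

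Otherwise, sensor $j$ acts as $\nu_j$ virtual sensors with column $\bm a_j/\sqrt{\nu_j}$ and the known scale $\sqrt{r/d}$. We run (\ref{eq:est}) and map the result back, as for $\St_{\rm p}$. At most $3d+27dm\le B$ bits are written. Apply Theorem \ref{thm:main}(a) with $T\le3r$ and $\lambda_*^2=r/d$, and use (\ref{eq:kl}). The risk is at most a constant times
\[
\sqrt{\frac rn}+\frac r{\sqrt{md}}+\frac rm+\frac1{rn}\lesssim\sqrt{\frac rn}+\frac r{\sqrt B}+\frac{rd}B.
\]

\emph{Lower bound.} Put $p=\lfloor d/2\rfloor\ge d/3$ and $\kappa=r/(2d)$. We use three families of covariance matrices. The observation always includes the shared variable.

\smallskip\noindent
{\it 1) A one-factor family.} By the Varshamov--Gilbert bound, there is $\Omega\subset\{\pm1\}^p$ with $\log|\Omega|\ge p/8$ and $\|\bm\omega-\bm\omega'\|_2\ge\sqrt p$ for distinct elements. Let $0<\delta\le(2r)^{-1/2}$. For $\bm\omega\in\Omega$, set $\rho_j=\delta\omega_j$ for $j\le p$ and $\rho_j=(2r)^{-1/2}$ for $j>p$. With independent standard Gaussian variables $\zeta_i,\eta_{ij}$, let
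\[
X_{ij}=\sqrt\kappa\Big(\rho_j\zeta_i+\sqrt{1-\rho_j^2}\,\eta_{ij}\Big).
\]
The covariance $\Sig_{\bm\omega}$ has trace $r/2$ and norm at most $\kappa(1+\sum_j\rho_j^2)\le\frac34$. Its off-diagonal block shows that, for $\bm\omega\ne\bm\omega'$,
\[
\|\Sig_{\bm\omega}-\Sig_{\bm\omega'}\|_{op}\ge\kappa\delta\sqrt p\,\sqrt{\frac{d-p}{2r}}\gtrsim\delta\sqrt r.
\]
Suppose that some number $J>0$ has the following property. For every such $\delta$, there are an observation that determines the output and a reference law $P_0$ with $\KL(P_{\bm\omega}\|P_0)\le\delta^2J$ for all $\bm\omega$. Choosing $\delta^2=\min\{\frac1{2r},\frac p{80J}\}$ in Lemma \ref{lem:fano} then gives
\begin{equation}\label{eq:onefactor}
\max_{\bm\omega}\E\|\check{\Sig}-\Sig_{\bm\omega}\|_{op}\gtrsim\min\Big\{1,\sqrt{\frac{rd}J}\Big\}.\tag{B.1}
\end{equation}

Take the observation to consist of $\bm\zeta=(\zeta_i)$ and all the samples. Let $P_0$ be obtained by deleting the term $\rho_j\zeta_i$ for $j\le p$. Given $\bm\zeta$, the entries are independent. Each $X_{ij}$ with $j\le p$ contributes the divergence
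\begin{equation}\label{eq:entry}
\frac{\delta^2\zeta_i^2}{2(1-\delta^2)}\le\delta^2\zeta_i^2.\tag{B.2}
\end{equation}
So $J=nd$ is admissible, and $\mathscr R\gtrsim\min\{1,\sqrt{r/n}\}$.

\smallskip
For the other two families, let $\mathscr P_q$ be a maximal $\frac12$-separated subset of the operator norm unit ball of $\R^{p\times q}$. Balls of radius $\frac12$ around its points cover the unit ball, so $|\mathscr P_q|\ge2^{pq}$ by comparing volumes. Covariance matrices of size below $d$ are padded with zeros.

\smallskip\noindent
{\it 2) The case $10B\le p^2$.} Let $q=\lceil10B/p\rceil\le p$ and $\mu=\frac12\min\{1,r/q\}$. For $\bm U\in\mathscr P_q$, define
\[
\Sig_{\bm U}=\mu\begin{bmatrix}\bm I_q&\bm U^\top\\ \bm U&\bm U\bm U^\top\end{bmatrix}.
\]
These matrices are positive semi-definite of rank $q$, with norm at most $2\mu\le1$ and trace at most $2\mu q\le r$. They are $\mu/2$-separated. Let $P_0$ make the board uniform on $\{0,1\}^B$, independently of the shared variable. Then $\KL(P_{\bm U}\|P_0)\le B\log2\le\frac1{10}\log|\mathscr P_q|$. As $q\le1+30B/d$, Lemma \ref{lem:fano} gives $\mathscr R\gtrsim\min\{1,rd/B\}$. In this case $rd/B\ge r/\sqrt B$.

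\smallskip\noindent
{\it 3) The case $10B>p^2$.} Let $\rho=p/\sqrt{10B}<1$. For $\bm U\in\mathscr P_p$, define
\[
\Sig_{\bm U}=\kappa\begin{bmatrix}\bm I_p&\rho\bm U\\ \rho\bm U^\top&\bm I_p\end{bmatrix}.
\]
These matrices are positive definite, have norm at most $1$ and trace at most $r$, and are $\kappa\rho/2$-separated.

Fix $\bm U$. Let two parties hold standard Gaussian vectors $\bm x_i$ and $\bm x_i'$ in $\R^p$, $i\in[n]$, whose coordinates form i.i.d.\ pairs with correlation $\rho$. The first party simulates sensors $1,\dots,p$ with the data $\sqrt\kappa\,\bm x_i$. The second simulates the remaining sensors with the data
\[
\sqrt\kappa\,\big(\bm U^\top\bm x'_i+(\bm I_p-\bm U^\top\bm U)^{1/2}\bm\eta_i\big),
\]
where the $\bm\eta_i$ are auxiliary standard Gaussian vectors. The simulated samples have law $\mathcal N(0,\Sig_{\bm U})$. With correlation $0$ in place of $\rho$, they have law $\mathcal N(0,\kappa\bm I_{2p})$ for every $\bm U$. Let $P_0$ be the law of the board and the shared variable in that case. Lemma \ref{lem:sdpi} and data processing give
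\[
\KL(P_{\bm U}\|P_0)\le\rho^2B\log2\le\tfrac1{10}\log|\mathscr P_p|.
\]
By Lemma \ref{lem:fano}, $\mathscr R\gtrsim\kappa\rho\gtrsim r/\sqrt B$. In this case $r/\sqrt B\gtrsim rd/B$.

\smallskip
In both cases $\mathscr R\gtrsim\min\{1,r/\sqrt B+rd/B\}$. Combining this with 1) finishes the proof.
\end{proof}

\subsection*{Appendix C: The Proof of Theorem \ref{thm:nec}}
\begin{proof}
We use the one-factor family of Appendix B and find an admissible $J$ for (\ref{eq:onefactor}). All divergences are computed conditionally on the shared variable.

\emph{Feedback-free protocols.} Let the observation consist of $\bm\zeta$ and the $d$ messages. Let $P_0$ correspond to $\rho_j=0$ for $j\le p$. Given $\bm\zeta$, the messages are independent under both $P_{\bm\omega}$ and $P_0$. So $\KL(P_{\bm\omega}\|P_0)$ is the sum, over $j\le p$, of the divergences between the two laws of the pair formed by $\bm\zeta$ and the $j$-th message. Apply Lemma \ref{lem:sdpi} to sensor $j$ and a silent party holding $\bm\zeta$. It bounds the $j$-th term by $\delta^2B_j$. Thus $J=B=bnd$ is admissible, and the first bound follows.

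\emph{Entrywise protocols.} Let the observation consist of $\bm\zeta$ and the sequence of values of the selected entries. Together with the shared variable, this determines the board. Use the reference model behind (\ref{eq:entry}). Given $\bm\zeta$ and the entries revealed so far, an entry that has not yet been selected retains its conditional law given $\bm\zeta$. By the chain rule, the first selection of $X_{ij}$ with $j\le p$ contributes at most $\delta^2\zeta_i^2$, and every other selection contributes zero.

Let $N_i\le d$ be the number of distinct entries selected from sample $i$, so that $\sum_iN_i\le B$. Put $L=2\log(1/b)$. Since $\PP(\zeta_i^2>x)\le e^{-x/2}$ for $x\ge0$,
\[
\E\sum_{i=1}^nN_i\zeta_i^2\le BL+nd\,\E(\zeta_1^2-L)_+\le BL+2nd\,e^{-L/2}=2B\log(e/b).
\]
Thus $J=2B\log(e/b)$ is admissible, and the second bound follows.
\end{proof}

\end{document}
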